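# The Limits of Learning to Optimize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evans and McGough show that shadow-price learning leads to optimal decisions in linear-quadratic (LQ) problems. We measure how far its local stability extends beyond them. We consider smooth concave problems with discount factor β, known linear transitions, a compact ergodic state space and a correctly specified, possibly nonlinear, forecasting model. Learning is stable if the Hessian of the value function stays within relative distance δ < √(1−β) of a constant matrix. This radius is sharp for every β. When distance is measured on the Hessian of the payoff, the radius, taken over all state dimensions, is asymptotic to √2(1−β)^{1/4} as β → 1. Instability also occurs in the Brock–Mirman model with large shocks. Weighting the regression by the inverse Hessian of the value function restores stability throughout the class.

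**Outline**

1. Introduction
2. Literature on learning shadow prices
3. Shadow-price learning
4. Learning to optimize near an LQ set-up
5. Weighted shadow-price learning
6. Example: SP learning in a Crusoe economy with vintages
7. Example: SP learning in a Ramsey model
8. Conclusions

## 1. Introduction

Under shadow-price (SP) learning, an agent forecasts the marginal value of tomorrow's state and acts on that forecast. She then computes the implied marginal value of today's state and adds it to a least-squares regression. Evans and McGough (2013, Theorem 2) show that, with a projection facility, this procedure solves LQ problems in the limit. They propose it for general dynamic models and illustrate it numerically in a Ramsey economy.

Outside the LQ class a linear forecasting model is usually misspecified, so exact optimality cannot be expected. The natural extension of their theorem therefore gives the agent regressors that can represent the true shadow price. We also tell her the transition law and start her near the truth.

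**Even this extension is false, and we locate the point at which it fails.** Under the regularity conditions of Section 3:

- **Value curvature.** The largest relative variation in the value function's Hessian that guarantees stability is √(1−β) (Theorem 1). At β = 0.99 this is ten percent.
- **Payoff curvature.** The corresponding radius for the payoff's Hessian is (√2 + o(1))(1−β)^{1/4} as β → 1 (Theorem 2). Thus no neighborhood of the LQ class is safe for all discount factors and dimensions.
- **Repair.** Inverse-curvature weights always give stability. With one endogenous state they are, up to scale, the only curvature-based weights that do so for every β (Theorem 3).

The examples proving sharpness use a seasonal exogenous state. Proposition 4 shows that failure also occurs in a textbook growth model with i.i.d. shocks.

## 2. Literature on learning shadow prices

- **Evans and McGough (2013, 2018).** This is the closest work. Their convergence theorems concern LQ problems and, unlike ours, let the agent estimate the transition law. The E-stability method follows Marcet and Sargent (1989) and Evans and Honkapohja (2001).

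- **Werbos (1998); Fairbank and Alonso (2012).** In control engineering, learning marginal values is called dual heuristic programming, and these papers show that its gradient updates can diverge. Fairbank and Alonso use a finite-horizon quadratic problem and an approximation with preset curvature. They also discuss weights built from an inverse Hessian in the control, which do not stabilize their one-step example. Our counterexamples use least squares and a correctly specified model, and they match our stability bounds.

- **Tsitsiklis and Van Roy (1997); Yang and Boyd (2023).** The first paper proves stability of on-policy linear learning of value *levels* under a fixed policy. We borrow its use of stationarity. The second fits value *gradients* in convex control problems and evaluates the method numerically.

- **Montrucchio (1987); Santos (1991); Boldrin and Montrucchio (1986).** Inequality (5) below and the use of an auxiliary quadratic problem come from the first two papers' work on policy smoothness. Building a payoff around a chosen policy is the method of the third. Our upper bounds also use the usual proof of the Kantorovich inequality.

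We know of no earlier determination of either radius.

## 3. Shadow-price learning

Consider the problem

$$\max E\sum_{t\ge0}\beta^t r(x_t,z_t,u_t),\qquad x_{t+1}=Ax_t+Bu_t+\varepsilon_{t+1},$$

where $0<\beta<1$, $x_t\in\mathbb R^n$, and $r$ is concave in $(x,u)$. The exogenous state $z_t$ is a Feller chain on a compact metric space. The shocks $\varepsilon_t$ are bounded, i.i.d. and independent of that chain.

Write $s=(x,z)$ for the state, $s_+$ for its successor and $V$ for the value function. Let $E_s$ denote conditional expectation under the optimal policy $\bar u$. Primes denote transposes, and matrix inequalities are in the semidefinite order.

The agent's perceived law of motion (PLM) for the shadow price is $\lambda=H\varphi(s)$. We also write it as $\Phi(s)\theta$, with $\theta=\operatorname{vec}H$. A problem together with its PLM is **regular** if the following hold.

- **A1.** The policy $\bar u$ is continuous and interior near a compact set $S$. From any $s\in S$, all controls within a fixed distance of $\bar u(s)$ keep the state in $S$. Under $\bar u$ there is a unique invariant distribution $\pi$ on $S$.

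- **A2.** Near the optimum on $S$, $r$ is twice differentiable in $(x,u)$ and $V$ is twice differentiable in $x$, with jointly continuous derivatives. Let $M(s)$ be minus the Hessian of $r$ at $(s,\bar u(s))$, and let $P(s)=-V_{xx}(s)$. Both $P(s)$ and $M_{uu}(s)+\beta B'E_s[P(s_+)]B$ are positive definite.

- **A3.** Near $S$, $\varphi$ and $\varphi_x$ are continuous and $V_x=\Phi\bar\theta$ for some $\bar\theta$. The matrix $E_\pi\varphi\varphi'$ is nonsingular.

### The algorithm

Given $s$, $\theta$ and a control $u$, let $\hat\lambda$ be the conditional mean of $\Phi(s_+)\theta$. The agent chooses $u$ and computes $\lambda^*$ from

$$0=r_u+\beta B'\hat\lambda,\qquad \lambda^*=r_x+\beta A'\hat\lambda. \tag{1}$$

For $\theta$ near $\bar\theta$, the implicit function theorem gives a unique solution near $\bar u(s)$, and she uses it. From a date $t_0$ on, with $\gamma_t=1/(t+1)$, she updates

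$$\begin{aligned}
R_{t+1}&=R_t+\gamma_t(\Phi_t'W_t\Phi_t-R_t),\\
\theta_{t+1}&=\theta_t+\gamma_tR_{t+1}^{-1}\Phi_t'W_t(\lambda_t^*-\Phi_t\theta_t).
\end{aligned}\tag{2}$$

Here $W_t=W(s_t,\theta_t)$ is continuous and positive definite, and we abbreviate $W(s)=W(s,\bar\theta)$. **Ordinary** SP learning, the rule of Evans and McGough, has $W=I$.

### E-stability

Put $F=\bar u_x$, $G=A+BF$ and $N=M+\beta(A\;B)'E_s[P(s_+)](A\;B)$. Differentiating (1) in $x$ at $\bar\theta$ gives

$$N_{ux}+N_{uu}F=0,\qquad N_{xx}+N_{xu}F=P.$$

A belief error $f=\Phi(\theta-\bar\theta)$ changes the control, to first order, by $\beta N_{uu}^{-1}B'E_sf(s_+)$. Substituting in (1) gives, uniformly on $S$,

$$\lambda^*=V_x+Kf+o(|\theta-\bar\theta|),\qquad (Kf)(s)=\beta G(s)'E_sf(s_+). \tag{3}$$

The two identities for $N$ also imply that, for $\zeta=(v,Fv)$ and any $\tilde\zeta=(\tilde v,\tilde u)$,

$$\zeta'M\tilde\zeta+\beta(Gv)'E_s[P(s_+)](A\tilde v+B\tilde u)=v'P\tilde v. \tag{4}$$

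Taking $\tilde\zeta=\zeta$ and using concavity gives

$$\beta G'E_s[P(s_+)]G\le P. \tag{5}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal F=\{H\varphi\}$ in the inner product $E_\pi f'Wg$. By (3), the map from perceived to fitted shadow prices has derivative

$$DT=\Pi K|_{\mathcal F}$$

at the optimum. Learning is **E-stable** if all eigenvalues of $DT$ have real part below one. It is **E-unstable** if some eigenvalue has real part above one.

The space $\mathcal F$ is closed under multiplication by constant matrices. Hence every constant $W$ gives the same $DT$ as ordinary SP learning.

The next lemma, proved in the Appendix, translates these definitions into real time.

**Lemma 1.** *In a regular problem there are a ball $U$ around $\bar\theta$ and a constant $C$ such that the following hold whenever $s_{t_0}\in S$ and $R_{t_0}$ is close enough to $\bar R=E_\pi\Phi'W\Phi$.*

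*(a) Under E-stability, beliefs starting close enough to $\bar\theta$ stay in $U$ and converge to $\bar\theta$ with probability at least $1-C/t_0$.*

*(b) Under E-instability, there are initial beliefs arbitrarily close to $\bar\theta$ from which $\theta_t$ leaves $U$ with probability at least $1-C/t_0$.*

*(c) Suppose $\theta$ is scalar and $DT>1$. Let a projection facility return any update leaving $U$ to a point of $U\setminus\{\bar\theta\}$. If $\theta_{t_0}\in U\setminus\{\bar\theta\}$ and $t_0$ is large, then $\Pr(\theta_t\to\bar\theta)=0$.*

## 4. Learning to optimize near an LQ set-up

For $0\le\delta<1$, say that $X$ is **within $\delta$** of $X_0$ if $(1-\delta)X_0\le X\le(1+\delta)X_0$ throughout $S$. All our stability results rest on one estimate.

**Lemma 2.** *Suppose a measurable symmetric matrix function $Y(s)$ is within $\delta$ of $W(s)^{-1}$ and satisfies $\beta G'E_s[Y(s_+)]G\le Y$. Then every eigenvalue $\mu$ of $DT$ satisfies $|\mu|^2\le\beta/(1-\delta^2)$.*

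*Proof.* Let $\dagger$ denote conjugate transpose, and take an eigenfunction with $E_\pi f^\dagger Wf=1$. Then

$$\mu=E_\pi f^\dagger WKf=\beta E_\pi\big[(GWf)(s)^\dagger f(s_+)\big].$$

Apply Cauchy–Schwarz with the matrix $Y(s_+)$, and then use the hypothesis and stationarity. This gives $|\mu|^2\le\beta ab$, where

$$a=E_\pi f^\dagger WYWf,\qquad b=E_\pi f^\dagger Y^{-1}f.$$

Each eigenvalue $y$ of $W^{1/2}YW^{1/2}$ lies in $[1-\delta,1+\delta]$, so $y+(1-\delta^2)/y\le2$. Therefore $a+(1-\delta^2)b\le2$, which implies $ab\le1/(1-\delta^2)$. ∎

### Curvature of the value function

**Theorem 1.** *Fix $\beta\in(0,1)$.*

*(a) If $\delta<\sqrt{1-\beta}$, ordinary SP learning is E-stable in every regular problem in which $P$ is within $\delta$ of a constant matrix.*

*(b) If $\sqrt{1-\beta}<\delta<1$, it is E-unstable in some such problem with a strictly concave payoff, one endogenous state, one control and one regressor.*

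*Proof.* For (a), apply Lemma 2 with $Y=P$ and with $W$ the inverse of the constant matrix. The hypothesis holds by (5).

For (b), we allow weights so that the construction can be reused. Fix $p_1,p_2,W_1,W_2>0$. Let $z$ cycle through the seasons $0,\dots,L-1$, with $L$ even. Set $(P_z,W_z)=(p_1,W_1)$ in odd seasons and $(p_2,W_2)$ in even seasons. Define

$$f_z=W_z^{-1/2},\qquad G_0=0,\qquad G_z=\Big(1-\frac1L\Big)\sqrt{\frac{P_z}{\beta P_{z+1}}}\quad(z\ne0).$$

Let $x_+=u+\varepsilon$, where $\varepsilon$ is bounded and nondegenerate with mean zero. With $q_z(x)=f_zx-\frac12P_zx^2$, set

$$r(x,z,u)=q_z(x)-\beta q_{z+1}(u)-\tfrac m2(u-G_zx)^2.$$

Minus the Hessian has a positive first diagonal entry and determinant

$$m(P_z-\beta G_z^2P_{z+1})-\beta P_zP_{z+1}.$$

So $r$ is strictly concave for large $m$.

Up to seasonal constants, $q_z$ solves Bellman's equation, with maximizer $u=G_zx$. By strict concavity, every plan with finite value has $\beta^tEx_t^2\to0$. Hence this solution is the value function. We use the single regressor $\varphi=V_x=f_z-P_zx$.

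A2 and A3 are immediate. For A1, note that all sufficiently long products of consecutive $G_z$ vanish. Therefore

$$|x|_z=\sum_{k\ge0}2^k|G_{z+k-1}\cdots G_zx| \tag{6}$$

is a norm, and $|G_zx|_{z+1}\le\frac12|x|_z$. The set $S=\{(x,z):|x|_z\le C\}$ is invariant as required when $C$ is large. The initial $x$ is forgotten in finite time, so $\pi$ is unique.

As the shocks are scaled to zero,

$$DT=\frac{E_\pi W\varphi K\varphi}{E_\pi W\varphi^2}\longrightarrow\Big(1-\frac1L\Big)\frac{\sqrt\beta}{L}\sum_{z\ne0}\sqrt{\frac{W_zP_z}{W_{z+1}P_{z+1}}}.$$

As $L\to\infty$, the right side tends to

$$\tfrac12\sqrt\beta\,(\chi^{1/2}+\chi^{-1/2}),\qquad \chi=\frac{W_1p_1}{W_2p_2}. \tag{7}$$

With unit weights and $p_{1,2}=1\pm\delta$, this equals $\sqrt{\beta/(1-\delta^2)}>1$. ∎

The agent in this example knows the shadow-price function up to a scale factor. By Lemma 1(c), she almost surely never learns that factor.

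Part (a) also explains the success of the LQ theory. A correctly specified PLM that is affine in $(x,z)$ forces $P$ to be constant.

### Curvature of the payoff

Theorem 1 restricts an endogenous object, so we now turn to primitives. Call a constant matrix $M_0\ge0$ an **LQ benchmark** if the problem

$$\min\sum_{t\ge0}\beta^t\zeta_t'M_0\zeta_t,\qquad \zeta_t=(v_t,u_t),\quad v_{t+1}=Av_t+Bu_t,\quad v_0=v, \tag{8}$$

has a solution for every $v$, with value $v'P_0v$ and $P_0$ positive definite.

**Theorem 2.** *(a) Ordinary SP learning is E-stable in every regular problem in which $M$ is within $\delta$ of an LQ benchmark and*

$$\delta^2<\frac{2\sqrt{1-\beta}}{1+\sqrt{1-\beta}}.$$

*(b) For every $\eta>0$ and all $\beta$ sufficiently close to one, it is E-unstable in some regular problem with one control in which $M$ is within*

$$\delta=(1+\eta)\sqrt2\,(1-\beta)^{1/4}$$

*of the benchmark $M_0=I$. The numbers of states and regressors depend on $\beta$ and $\eta$.*

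At β = 0.99, part (a) allows payoff curvature to vary by 42 percent. The idea is to evaluate the true optimal feedback with the *benchmark* cost. That feedback is optimal for a nearby cost, so its excess benchmark cost is only of order $\delta^2$. Lemma 2 then applies with a distance of order $\delta^2$.

*Proof of (a).* Fix $s_0=s$ and $v_0=v$. Along the optimal state process define

$$\zeta_t=(v_t,F(s_t)v_t),\qquad v_{t+1}=G(s_t)v_t.$$

Let $\zeta_t^0=(v_t^0,u_t^0)$ solve (8). Its tail cost is $\beta^t{v_t^0}'P_0v_t^0$, so $\beta^t|v_t^0|^2\to0$. By (5), $\beta^tE\,v_t'P(s_t)v_t$ is bounded.

Now sum (4) with discounting, first with $\tilde\zeta=\zeta_t$ and then with $\tilde\zeta=\zeta_t^0$. In the first sum the terminal term is nonnegative. In the second it vanishes by Cauchy–Schwarz. Hence

$$E\sum\beta^t\zeta_t'M(s_t)\zeta_t\ \le\ v'P(s)v\ =\ E\sum\beta^t\zeta_t'M(s_t)\zeta_t^0. \tag{9}$$

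Write $M(s_t)=M_0^{1/2}D_tM_0^{1/2}$, with $D_t$ symmetric and its spectrum in $[1-\delta,1+\delta]$. Put $y_t=M_0^{1/2}\zeta_t$ and $y_t^0=M_0^{1/2}\zeta_t^0$. Use the inner product $\langle a,b\rangle=E\sum\beta^ta_t'b_t$, in which both sequences have finite norm.

Since $D_t^2+(1-\delta^2)I\le2D_t$, (9) gives

$$\|Dy\|^2+(1-\delta^2)\|y\|^2\le2\langle Dy,y\rangle\le2\langle Dy,y^0\rangle\le\|Dy\|^2+\|y^0\|^2.$$

Define $Y(s)$ by $v'Y(s)v=\|y\|^2$. The last display bounds $Y$ from above. Each realization of $(\zeta_t)$ is feasible in (8), which bounds $Y$ from below. Together,

$$P_0\le Y(s)\le P_0/(1-\delta^2).$$

So $Y$ is within $\delta^2/(2-\delta^2)$ of a constant multiple of $P_0$. The Markov property and $M_0\ge0$ give $Y\ge\beta G'E_s[Y(s_+)]G$. Lemma 2 yields E-stability when $\delta^2/(2-\delta^2)<\sqrt{1-\beta}$, which is the stated condition. ∎

Part (b) is proved in Section 6.

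## 5. Weighted shadow-price learning

The instability comes from the way least squares weights observations, and a change of weights removes it.

**Theorem 3.** *(a) If $W(s)=P(s)^{-1}$, then in every regular problem all eigenvalues of $DT$ have modulus at most $\sqrt\beta$.*

*(b) Consider problems with $n=1$ and weights $W(s)=\omega(P(s))$, where $\omega:(0,\infty)\to(0,\infty)$ is continuous. Let*

$$\chi(\omega)=\frac{\sup_pp\,\omega(p)}{\inf_pp\,\omega(p)},\qquad \chi^*(\beta)=\frac{1+\sqrt{1-\beta}}{1-\sqrt{1-\beta}}.$$

*Learning is E-stable in every such regular problem if $\chi(\omega)<\chi^*(\beta)$, and E-unstable in some if $\chi(\omega)>\chi^*(\beta)$. It is therefore E-stable in all of them, for all $\beta$, if and only if $\omega(p)$ is proportional to $1/p$.*

*Proof.* Part (a) is Lemma 2 with $Y=P$ and $\delta=0$.

For (b), rescaling $\omega$ leaves $DT$ unchanged. After a suitable rescaling, $P$ is within $(\chi(\omega)-1)/(\chi(\omega)+1)$ of $W^{-1}$. Lemma 2 then gives the first claim.

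If $\chi(\omega)>\chi^*$, choose $p_1,p_2$ with $p_1\omega(p_1)/(p_2\omega(p_2))>\chi^*$ and set $W_i=\omega(p_i)$. Then (7) exceeds one. The last claim follows because $\chi^*(\beta)\downarrow1$ as $\beta\uparrow1$. ∎

The agent does not need to know $P$. She can take $W(s,\theta)$ to be the inverse of the symmetric part of $-\partial_x(\Phi(s)\theta)$, the curvature she currently perceives. This is well defined near $\bar\theta$ and equals $P^{-1}$ there. Her two-period decision rule is unchanged.

## 6. Example: SP learning in a Crusoe economy with vintages

We now prove Theorem 2(b). Crusoe owns trees of ages $0,\dots,n-1$ and chooses how many to plant:

$$x_{0,t+1}=\beta^{-1/2}u_t+\varepsilon_{0,t+1},\qquad x_{i+1,t+1}=\beta^{-1/2}x_{i,t}+\varepsilon_{i+1,t+1}.$$

Trees of age $n-1$ die. Variables are deviations from targets. The shocks are bounded, with mean zero and nonsingular covariance. The benchmark payoff is $-\frac12(|x|^2+u^2)$, and $M_0=I$ is an LQ benchmark, with zero planting optimal in (8).

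We will let selected pairs of cohorts interact weakly. An error in valuing the younger cohort then passes to the older one, and the regression passes it back across seasons. We choose the constants so that this loop has an exact eigenvalue above one.

**Step 1: constants.** Take $w>1$ and integers $2\le\ell<J$. Take a finitely supported $\psi:\mathbb Z\to[0,\infty)$ with

$$\sum_k\psi(k)^2=1,\qquad \psi(0)>0,\qquad \rho:=\sum_k\psi(k)\psi(k+1)\in(0,1).$$

Put

$$\vartheta_i=\tfrac\pi2\min(i/\ell,1),\qquad m_i=\rho\sin\vartheta_i\sin\vartheta_{i+1}+\cos\vartheta_i\cos\vartheta_{i+1}.$$

Define $a_0=1$ and $a_{i+1}=wa_i/m_i$ for $i<\ell$. Set $a_i=a_\ell(\rho/w)^{i-\ell}$ for $\ell\le i\le J$, and $a_i=0$ for $i>J$. Define $\kappa>0$ and a unit vector $(c_\ell,\dots,c_J)$ by

$$\kappa\,\psi(0)\,c_i=wa_i-\rho a_{i+1},$$

and put $c_i=0$ for all other $i$. Since $m_i=\rho$ for $i\ge\ell$,

$$m_ia_{i+1}+\kappa\psi(0)c_i=wa_i\qquad\text{for all }i\ge0. \tag{10}$$

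Summing a geometric series, and using $m_i\ge\rho\cos\frac{\pi}{2\ell}$, gives

$$\lim_{J\to\infty}\kappa^2=a_\ell^2\,\frac{w^2-\rho^2}{\psi(0)^2},\qquad a_\ell\le\Big(\frac{w}{\rho\cos\frac{\pi}{2\ell}}\Big)^\ell. \tag{11}$$

Now fix $\ell$ with $(\cos\frac{\pi}{2\ell})^{-\ell}<1+\eta$. For $\beta$ near one, let

$$p=\sqrt{1-\beta}/\beta,\qquad w=\sqrt{1+p^2}.$$

Then $\beta w^2=\beta+(1-\beta)/\beta>1$. The sequence

$$\psi(k)=\sqrt p\,\Big(\frac{1-p}{1+p}\Big)^{|k|/2}$$

has unit norm and $\rho^2=1-p^2$, so $(w^2-\rho^2)/\psi(0)^2=2p$. Its normalized truncations approximate these values arbitrarily well.

As $\beta\to1$, both $w/\rho$ and $p/\sqrt{1-\beta}$ tend to one. By (11), for all $\beta$ near one we can choose the truncation and $J$ so that $\kappa<\delta<1$. Finally choose $n\ge J+\ell+3$ so large that

$$\kappa(n+1)/(n-1-J)\le\delta.$$

**Step 2: the payoff.** Let $\psi$ be supported in $[-k_0,k_0]$. The exogenous state cycles deterministically through *episodes* $(j,\varsigma)$, one for each integer $-k_0\le j\le J+1+k_0$ and each sign $\varsigma=\pm1$. Each episode consists of dates $\tau=0,\dots,n-1$.

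Call the cohort aged $\tau$ at date $\tau$ the episode's *parent*. If $\ell\le j\le J$, call the cohort planted at date $j$ its *child*. In these episodes, add to the benchmark payoff the term

$$\varsigma\,\frac{\kappa(n+1)}{n-1-j}\;x_\tau\,x_{\tau-j-1}\qquad\text{at dates }j+1\le\tau\le n-1,$$

where subscripts are ages. Other episodes have no child and no added term. The payoff is strictly concave, and $M$ is within $\delta$ of $I$.

**Step 3: the optimal policy.** The payoff is quadratic in each season. By certainty equivalence, $V_x=-P_zx$ and the policy is that of the problem without shocks.

In that problem each cohort's size, multiplied by $\beta^{t/2}$, is constant from planting to death. In these units the objective separates across cohorts, except for parent–child pairs. If the parent has size $y$ and the child has size $y_c$, the terms involving the child are

$$(n+1)\big(-\tfrac12y_c^2+\varsigma\kappa\,y\,y_c\big).$$

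So Crusoe plants $u=\varsigma\kappa x_j$ at date $j$ of an episode with a child. At all other dates he plants zero. For a parent this follows from strict concavity of the pair's homogeneous objective.

A child has no children, so long products of the $G_z$ vanish. The norm (6) again verifies A1, and $E_\pi[x\mid z]=0$. A2 follows from strict concavity.

For a vector function $f$ of the season alone, with $f_n=0$, equation (3) becomes

$$\beta^{-1/2}(Kf)_i(z)=f_{i+1}(z+1)+\varsigma\kappa f_0(z+1)\,\mathbf 1\{\tau=i=j\in[\ell,J]\}. \tag{12}$$

**Step 4: the eigenfunction.** In episode $(j,\varsigma)$ define

$$f_i=\begin{cases}a_i\sin\vartheta_i\;\psi(i-j)&\text{when the parent has age }i,\\ \varsigma\,c_j\,a_i\cos\vartheta_i&\text{when the child has age }i,\\ 0&\text{otherwise.}\end{cases}$$

The vector $f$ vanishes at the first and last date of every episode, so episodes do not interact in (12). At each date, both $f$ and $Kf$ vanish outside the parent's and child's coordinates.

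Reversing $\varsigma$ preserves the parent's coordinate of both vectors and reverses the child's. Summing over the whole cycle therefore gives

$$\sum_zf_if_k=\sum_z(Kf)_if_k=0\qquad(i\ne k).$$

For the diagonal terms, use $\sum_j\psi(i-j)^2=\sum_jc_j^2=1$, the definition of $\rho$, and (10):

$$\sum_zf_i^2=2a_i^2,\qquad \sum_z(Kf)_if_i=2\sqrt\beta\,a_i\big(m_ia_{i+1}+\kappa\psi(0)c_i\big)=2\sqrt\beta\,w\,a_i^2.$$

Thus every coordinate of $Kf-\sqrt\beta wf$ is orthogonal under $\pi$ to every $f_k$.

Take as regressors $f_0,\dots,f_J$ and the $n$ coordinates of $P_zx$. The first group is orthogonal and nonzero. The second is linearly independent because the shocks have nonsingular covariance. It is orthogonal to all functions of $z$ because $E_\pi[x\mid z]=0$. Hence A3 holds, and

$$DT\,f=\Pi Kf=\sqrt\beta\,w\,f,\qquad \sqrt\beta\,w>1.$$

This proves Theorem 2(b). ∎

The failure does not depend on redundant regressors. Adding $f(z)'x-\beta f(z+1)'(Ax+Bu)$ to the payoff preserves $M$, the policy and $DT$. The true shadow price becomes $f(z)-P_zx$, in which every regressor appears.

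## 7. Example: SP learning in a Ramsey model

Evans and McGough illustrate their method with log utility, Cobb–Douglas technology and full depreciation, the Brock–Mirman (1972) case. In our notation,

$$r(k,z,u)=\log(zk^\alpha-u),\qquad k_+=u,\qquad 0<\alpha<1.$$

Let $\log z$ be i.i.d. $N(0,\sigma^2)$, conditioned on $[-b,b]$. The familiar solution is

$$k_+=\alpha\beta zk^\alpha,\qquad V_k=\frac{\alpha}{(1-\alpha\beta)k}.$$

Their regressors are $(1,k,z)$. We add the one term needed for correct specification, so $\varphi=(1,k,z,1/k)'$. The problem is regular on a wide enough compact interval of positive capital stocks, because $\log k$ is a stable autoregression with bounded shocks.

**Proposition 4.** *For all sufficiently large $b$, ordinary SP learning with these regressors is E-unstable in each of the following cases:*

*(i) $\alpha$ and $\beta$ are arbitrary and $\sigma$ is sufficiently large;*

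*(ii) $\sigma>0$ is arbitrary and $\alpha,\beta$ are sufficiently close to one.*

*With the weight $W=k^2$, learning is E-stable for all $\alpha,\beta\in(0,1)$ and $\sigma,b>0$.*

*Proof.* The last claim is Theorem 3(a), since $P$ is proportional to $k^{-2}$.

Here $Kf=\alpha\beta(k_+/k)E_sf(s_+)$. The function $z-Ez$ is annihilated by $K$ and is orthogonal to functions of $k$. It therefore suffices to work on the span of $k^{-1},1,k$.

We compute at $b=\infty$. To justify this, note that each moment needed is a constant times a product of terms $Ez^{t_j}$, with $\sum t_j^2<\infty$. Each term lies in $[1,e^{\sigma^2t_j^2/2}]$ and converges to the upper endpoint as $b\to\infty$. So the moments converge, and the eigenvalues converge with them.

Put $Q=e^{\sigma^2/(1-\alpha^2)}$ and $w=Q^{1-\alpha}$. Choose units with $E\log k=0$, and let $e_i=k^i/Ek^i$. Lognormality gives

$$E\,e_ie_j=Q^{-i}(Q^i)^{j+1},\qquad E\,e_iKe_j=\alpha\beta\,Q^{-i}\big(Q^{1+\alpha(i-1)}\big)^{j+1}.$$

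Identify $\sum_{j=-1}^1h_je_j$ with the polynomial $h(t)=\sum_jh_jt^{j+1}$. The normal equations then say that $DT\,h=\alpha\beta\tilde h$, where

$$\tilde h(Q)=h(Q),\qquad \tilde h(1)=h(w),\qquad \tilde h(1/Q)=h(w^2/Q).$$

The polynomials $(Q-t)g(t)$ with $g$ affine form an invariant subspace. In the coordinates $(g(1),g(1/Q))$, $DT$ acts on it as $\alpha\beta\,\Xi$, where

$$\Xi=\frac1{Q-1}\begin{pmatrix}\frac{Q-w}{Q-1}&0\\0&\frac{Q^2-w^2}{Q^2-1}\end{pmatrix}\begin{pmatrix}Qw-1&-Q(w-1)\\w^2-1&Q-w^2\end{pmatrix}.$$

In case (i), $w\to\infty$ and $w/Q\to0$ as $\sigma\to\infty$. Hence $\operatorname{tr}\Xi/w\to1$, and the largest real part of an eigenvalue tends to infinity.

In case (ii), $Q\to\infty$ and $w\to e^{\sigma^2/2}$ as $\alpha\to1$. Then $\Xi$ tends to a triangular matrix with eigenvalues $e^{\sigma^2/2}$ and $1$. So $DT$ has an eigenvalue above one when $\alpha$ and $\beta$ are near one. ∎

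For example, $\alpha=\frac12$, $\beta=0.96$ and $\sigma^2=\frac32\log4$ give a limiting eigenvalue of about 1.11. These shocks are far larger than in business-cycle calibrations. For fixed $\alpha$, the eigenvalues of $\Xi$ tend to $\alpha$ and $\alpha^2$ as $\sigma\to0$. The proposition does not contradict the simulation of Evans and McGough, which omits the regressor $1/k$.

## 8. Conclusions

- Concavity, known transitions and correct specification do not ensure that an agent learns to optimize, even locally.
- Among regular problems, the stability radius is $\sqrt{1-\beta}$ for value curvature. For payoff curvature it is asymptotically $\sqrt2(1-\beta)^{1/4}$.
- Inverse-curvature weighting removes both restrictions and keeps the two-period decision rule.
- We have not determined the exact payoff radius at a fixed $\beta$ or in a fixed dimension. Global convergence, misspecified PLMs and estimated transitions are also outside our results.

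## Appendix: Proof of Lemma 1

We use a version of the Poisson-equation method of Benveniste, Métivier and Priouret (1990). Fix a small $\eta>0$. Constants in $O(\cdot)$ terms do not depend on $\eta$. If beliefs leave $U$, continue the process with beliefs in $U$, so that all series below are defined.

**Averaging.** Let $h$ be a continuous matrix function on $S$ with $E_\pi h=0$, and let $\mathcal P$ be the transition operator under $\bar u$. The averages $L^{-1}\sum_{k<L}\mathcal P^kh$ tend uniformly to zero. Otherwise a weak limit of averaged state distributions would be a second invariant distribution.

For large $L$, the continuous function

$$g=\sum_{k<L}\Big(1-\frac{k+1}L\Big)\mathcal P^kh$$

therefore satisfies $|h-(g-\mathcal Pg)|\le\eta$. If $U$ is small, uniform continuity of $g$ gives, along the learning process,

$$|h(s_t)-\xi_t|\le2\eta,\qquad \xi_t=g(s_t)-E_tg(s_{t+1}).$$

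Each $\xi_t$ is a telescoping difference plus a bounded martingale difference. Hence $Z_t=\sum_{j\ge t}\gamma_j\xi_j$ exists and tends to zero almost surely. Summation by parts and Doob's inequality give

$$\Pr\Big(\sup_{t\ge t_0}|Z_t|>\eta\Big)\le C_\eta/t_0.$$

We apply this to two functions $h$ and work on the event where both suprema are at most $\eta$.

First take $h=\Phi'W\Phi-\bar R$ and put $\tilde R_t=R_t-\bar R+Z_t$. Then (2) gives

$$\tilde R_{t+1}=(1-\gamma_t)\tilde R_t+O(\gamma_t\eta).$$

So $R_t=\bar R+O(\eta)$ for all $t$ if $|R_{t_0}-\bar R|\le\eta$.

Next take $h=\bar R^{-1}\Phi'W(K\Phi-\Phi)-\Lambda$, where $\Lambda=DT-I$. Put $e_t=(I+Z_t)(\theta_t-\bar\theta)$. For small $U$, equations (2) and (3) give, at every step taken from $U$ without a reset,

$$e_{t+1}=e_t+\gamma_t\big(\Lambda e_t+O(\eta|e_t|)\big). \tag{13}$$

We may assume that $t_0$ is large, by enlarging $C$.

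**(a)** Take $X>0$ with $\Lambda'X+X\Lambda=-I$. For small $\eta$, (13) gives

$$e_{t+1}'Xe_{t+1}\le(1-c\gamma_t)e_t'Xe_t$$

for some $c>0$. Beliefs that start close enough therefore stay in $U$ and converge.

**(b)** Choose $c>0$ so that $\Lambda-cI$ has no imaginary-axis eigenvalue and has an eigenvalue with positive real part. Solve Lyapunov equations on its stable and unstable subspaces. This gives a symmetric $X$ with a positive eigenvalue and $\Lambda'X+X\Lambda-2cX>0$. For small $\eta$,

$$e_{t+1}'Xe_{t+1}\ge(1+2c\gamma_t)e_t'Xe_t.$$

Start $\theta_{t_0}-\bar\theta$ along the top eigenvector of $X$. The quadratic form is then positive and grows without bound unless beliefs leave $U$.

**(c)** Almost surely both tail sums are eventually smaller than $\eta$. The recursion for $\tilde R_t$ then gives $R_t=\bar R+O(\eta)$ eventually. If $\theta_t\to\bar\theta$, resets cease, so (13) holds for all large $t$. Since $\Lambda>0$, $|e_t|$ is eventually nondecreasing.

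Convergence would therefore require $\theta_t=\bar\theta$ at a finite date. But $(t+1)R_{t+1}\ge t_0R_{t_0}$, so each update has size $O(|\theta_t-\bar\theta|/t_0)$. For large $t_0$ no update reaches $\bar\theta$, and by assumption no reset does. ∎
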